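# Submodular minimization with tour costs: the polynomially solvable minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a connected undirected graph with nonnegative edge lengths, let $T(S)$ be the length of a shortest closed walk through a vertex set $S$ and a fixed warehouse. Herer and Penn characterized the graphs on which $T$ is always submodular. We ask on which graphs it can be used as if it were. For every minor-closed class of connected graphs, we show that exact minimization of $T+g$, with $g$ a submodular function given by an oracle, either takes polynomial time or requires exponentially many oracle calls. We characterize the polynomial classes by excluded minors and by a decomposition. We also characterize the minor-closed classes on which $T$ is always the minimum of polynomially many submodular functions. On the remaining classes exponentially many are needed.

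Let $G=(V,E)$ be a simple connected graph on $n$ vertices, with lengths $w\ge0$ and a warehouse $r$. A *tour* through $S\subseteq V$ is a closed walk containing $S\cup\{r\}$, and $T(S)$ is the least length of one. A set function fits the *family model* if it has the form $\sum\{F(M):M\cap S\neq\emptyset\}$ with $F\ge 0$. Such functions are submodular. We call a subdivision of $K_{2,3}$ a *theta*.

Herer and Penn [HP95] proved that the following are equivalent: $T$ is submodular for all $w$ and $r$; $T$ always fits the family model; $G$ contains no theta; every block of $G$ is $K_4$ or outerplanar. They called these graphs *naturally submodular*, and showed that $T$ can be evaluated on them in linear time.

On such a graph a routing cost can be added to any other submodular cost $g$, and the sum can be minimized in polynomial time. We determine how far this conclusion extends. In the *minimization problem* we are given $G$, $r$, integer lengths $w\geq 0$ and a value oracle for a submodular $g:2^V\to\mathbb Z$, and must find a set $S$ minimizing $T(S)+g(S)$. This includes the prize-collecting traveling salesman problem with submodular penalties.

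Submodularity of tour lengths has since been studied for digraphs [GGZ00], for several warehouses [P19] and for Kalmanson distances [O04]. In general $T$ can be a factor $\Theta(\log n)$ away from every submodular function [BBLM23]. Prize-collecting tours with additive penalties are tractable on graphs of bounded treewidth, while the Steiner tree version with submodular penalties is APX-hard at treewidth two [BHM10]. We know of no earlier classification for the minimization problem.

The boundary lies strictly between natural submodularity and bounded treewidth. Our algorithm applies, for example, to subdivisions of a fixed graph, to subdivisions of $K_{2,m}$ for all $m$, and to joins of a cycle with a fixed graph. It applies to chains of copies of $K_{2,3}$ glued at vertices of degree two, whereas chains glued at vertices of degree three are intractable. The algorithm calls the parity-constrained minimization method of Nägele, Sudakov and Zenklusen [NSZ19]. The degrees of our polynomials depend on the class.

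We use three kinds of excluded minors, for $k\ge3$.

- A *$k$-cluster* is a graph built by 1-sums from $k$ copies of $K_{2,3}$ so that each copy keeps at least two vertices of degree two.
- The *necklace* $N_k$ is a $k$-cycle with each edge replaced by two paths of two edges.
- $\Theta_k$ consists of two vertices joined by $k$ internally disjoint paths of three edges.

Let $K$ be a connected vertex set in a block $B$. Form the multigraph $K^*$ by contracting each component of $B-K$ to a vertex, called a *hub*. Its edges are the edges of $B$ that meet $K$, and it has no cut vertex. Call $K$ *tame* if $K^*$ contains no theta, and *wild* otherwise. If $K\subseteq L$, then $K^*$ is a minor of $L^*$. So connected supersets of wild sets are wild.

The *spine* of $G$ is the smallest subtree of the tree of blocks and cut vertices that includes every block containing a theta. A 2-connected graph $H$ is a *twin block on $s,t$* if $N(s)-t=N(t)-s=\{a,b\}$ and $H-t$ is 2-connected and outerplanar. It is a *cross block on $s,t$* if, possibly after exchanging $s$ and $t$, we have $N(t)=\{a,b\}$ and one of the following holds:

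- $V(H)=\{s,t,a,b,p\}$;
- $V(H)=\{s,t,a,b,p,q\}$ and $N(s)=\{p,q\}$.

We identify a walk with its vector of edge multiplicities when convenient. A *family function* is a nonnegative constant plus a function fitting the family model. A *ring family* is a family of sets closed under union and intersection. Ours are given by implications between elements and by required and forbidden elements. The bracket $[\,\cdot\,]$ is the indicator of a statement.

## 1. Characterization of the polynomially solvable classes

**Theorem 1.** *Let $\mathcal G$ be a class of simple connected graphs closed under taking connected minors. The following conditions are equivalent.*

**polynomial:** *The minimization problem on $\mathcal G$ is solvable in polynomial time.*

**query:** *Some deterministic algorithm solves it with $2^{o(n)}$ oracle calls.*

**minor:** *For some $k$, the class $\mathcal G$ contains neither $N_k$ nor any $k$-cluster.*

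**decomposition:** *There is a constant $c$ such that every $G\in\mathcal G$ has the following properties.*

*(D1) Each block $B$ has a set $X$ of at most $c$ vertices such that all components of $B-X$ are tame.*

*(D2) The spine has at most $c$ leaves. With at most $c$ exceptions, each block containing a theta has exactly two neighbors $s,t$ in the spine and is a twin or cross block on $s,t$.*

The implications are established in separate lemmas.

**Lemma 1.** *The query condition implies the minor condition.*

*Proof.* Suppose that the minor condition fails. For every $k$ the class contains a $(k+2)$-cluster or $N_{k+2}$, and these have $O(k)$ vertices. Give every edge length $\Lambda=k+1$.

In a cluster, choose a pair of vertices of degree two in each copy of $K_{2,3}$. In a necklace, the middle vertices of two parallel paths form a pair. Let $S_0$ be the set of vertices in no pair, let $r\in S_0$, and let $U$ be the union of $k$ of the pairs. For $R\subseteq U$ we claim that
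$$T(S_0\cup R)=T(S_0)+2\Lambda j(R),\tag{1}$$
where $j(R)$ is the number of pairs contained in $R$.

In a cluster, a copy of $K_{2,3}$ costs $6\Lambda$ if its whole pair is required and $4\Lambda$ otherwise. In a necklace, a tour crosses all the 4-cycles an odd number of times, or all an even number of times. The best odd tour costs $(2(k+2)+2j(R))\Lambda$. An even tour spends at least $4\Lambda$ on all but one of the 4-cycles, so it is no better. This proves (1).

We now use the standard device of hiding a set in the oracle. A *transversal* is a subset of $U$ with one vertex from each pair. For a transversal $R$ and a large integer $M$, put
$$g_R(S)=M\,|(S\setminus U)\triangle S_0|-\Lambda|S\cap U|-(|S\cap U|-k)^2-[S\cap U=R].$$
The quadratic term has second differences $-2$ on $U$, and the last term changes them by at most one. So $g_R$ is submodular.

A minimizer of $T+g_R$ has $S\setminus U=S_0$. Suppose that such a set $S$ meets exactly $i$ pairs of $U$ in zero or two vertices. Up to a constant, its value is
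$$\Lambda i-(|S\cap U|-k)^2-[S\cap U=R].$$
Since $\bigl||S\cap U|-k\bigr|\le i\le k$, the unique minimizer is $S_0\cup R$. Each oracle call tests at most one candidate for $R$, so $2^k-1$ calls are needed. □

**Lemma 2.** *The minor condition implies the decomposition condition.*

*Proof.* Let $G$ have neither $N_k$ nor a $k$-cluster as a minor.

A *foot* of a vertex $s$ on a theta is the last vertex of a path from $s$ that meets the theta only there. A vertex of the theta is its own foot. A connected graph is *loose on $s,t$* (possibly $s=t$) if, for some theta and some feet of $s$ and $t$, two of the three paths of the theta have an interior vertex other than these feet.

Suppose that a connected graph is built by 1-sums, and that $k$ of its summands are loose on pairs that include all their vertices of attachment. Then it has a $k$-cluster minor. Indeed, in each of these summands keep only the theta and trees joining $s,t$ to the chosen feet. Contract all edges outside the thetas, and shorten each theta to $K_{2,3}$ while keeping its two spare vertices.

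**Claim 2.1.** *Let $H$ be 2-connected and contain a theta, and suppose that $H$ is not loose on $s,t$. Then $s\ne t$, every theta contains $s$ or $t$, and $H$ is a twin or cross block on $s,t$.*

*Proof.* The hypothesis says:

(∗) On every theta, any feet of $s$ and of $t$ are the middle vertices of two different paths with two edges each.

So $s\neq t$. A vertex outside a theta has at least two feet on it. As there are only three paths, no theta avoids both $s$ and $t$. An *ear* of a subgraph is a path that meets it exactly in its two ends. Every vertex outside a subgraph with at least two vertices lies on an ear of it.

*Case 1: no theta contains both $s$ and $t$.* Take a theta that contains $t$, say, and let $a,b$ be its ends. Let $p,q$ be two feet of $s$. By (∗), its paths are $atb$, $apb$ and $aqb$. The ear from $p$ through $s$ to $q$ forms a second theta with $paq$ and $pbq$. So this ear is $psq$.

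Consider an ear of the resulting graph on six vertices. By (∗), an ear at $s$ must end at $p$ or $q$. It then lengthens $psq$, contrary to (∗). The same argument applies at $t$. A nontrivial ear from $\{p,q\}$ to $\{a,b\}$ lengthens a path containing a foot of $s$. A nontrivial ear from $a$ to $b$ forms with $apb$ and $aqb$ a theta on which $t$ has foot $a$. Ears from $p$ to $q$ are symmetric. So $H$ has six vertices and is a cross block.

*Case 2: some theta consists of $asb$, $atb$ and a third path $P$.* First we show that it has no nontrivial ear at $s$. Such an ear ending at $a$ or $b$ lengthens $asb$. One ending elsewhere gives a theta with $s$ as an end. The same holds at $t$.

Suppose that one of $s,t$, say $s$, is adjacent to an interior vertex $p$ of $P$. If the part of $P$ from $a$ to $p$ is nontrivial, it forms a theta with $asp$ and $atb\cdots p$, contrary to (∗). By symmetry $P=apb$. The same argument excludes nontrivial ears from $p$ to $a$ or $b$. A nontrivial ear from $a$ to $b$ gives a theta on which $t$ has foot $a$. So $H$ has five vertices. An edge $tp$ or $ts$ would give a theta with $t$ as an end. Hence $H$ is a cross block.

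Otherwise $N(s)-t=N(t)-s=\{a,b\}$. Then $H-s-t$ is connected and $H-t$ is 2-connected. On a theta in $H-s-t$, the vertices $s,t$ would have a common foot. A theta in $H-t$ through $s$ would have ends $a,b$ by (∗), and $t$ would have foot $a$. So $H-t$ contains no theta. It has a vertex of degree two, so it is outerplanar by [HP95]. Thus $H$ is a twin block. □

Among the blocks of the spine with at most two spine neighbors, fewer than $k$ are loose on these neighbors. Every leaf is loose. So the spine has fewer than $k$ leaves, and hence fewer than $k$ nodes of degree at least three. Claim 2.1 now gives (D2).

**Claim 2.2.** *The number of pairwise disjoint wild sets in a block $B$ is bounded in terms of $k$.*

*Proof.* Enlarge the sets until they partition $V(B)$, and let $Q$ be the simple graph obtained by contracting them.

If $Q$ is large, it has a spanning tree with at least $7k$ leaves, or a path of $4k+1$ vertices of degree two. To see this, suppose that there is no such tree. Then the degrees are bounded. So is the number of vertices of degree at least three, since disjoint claws extend to a spanning tree. Removing these vertices leaves boundedly many components, and one of them is long.

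*Suppose that the tree exists.* For each leaf $K$, the graph $K^*$ has one hub, and a theta in $K^*$ uses at most three edges leaving $K$. Direct an arc from $K$ to each leaf that these edges enter. The resulting digraph has outdegree at most three, so it is 7-colorable. Choose $k$ independent leaves, and contract all other parts to one vertex $h$. Each chosen leaf together with $h$ contains a theta, and so is loose on $h,h$. This gives a $k$-cluster.

So let $K_0,\dots,K_{4k}$ be a path of vertices of degree two in $Q$.

*Suppose that its edges are bridges of $Q$.* For $i=0,4,\dots,4k-4$, put $K=K_{i+1}\cup K_{i+2}\cup K_{i+3}$. The graph $K_{i+2}^*$ is a minor of $B[K]$. So $K^*$ contains a theta avoiding its two hubs, and is loose on them by Claim 2.1. Contracting each of $K_0,K_4,\dots,K_{4k}$ to a vertex produces a chain of these $k$ graphs. This again gives a $k$-cluster.

*Otherwise the path lies on a cycle of $Q$.* For odd $i$, obtain $H$ from $B[K_{i-1}\cup K_i\cup K_{i+1}]$ by contracting $K_{i-1}$ to $s$ and $K_{i+1}$ to $t$. Identifying $s$ and $t$ gives $K_i^*$. We find in $H$ a *bead*: a cycle with two nonconsecutive vertices, joined to $s$ and $t$ by disjoint paths that otherwise avoid the cycle.

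If a theta of $K_i^*$ uses edges at both $s$ and $t$, splitting the hub gives a bead. If not, $H$ itself contains a theta. Since $B$ is 2-connected and $K_i$ is connected, no single vertex separates this theta from $\{s,t\}$. By Menger's theorem, $s$ and $t$ reach it by disjoint paths. If their feet lie on a common path of the theta, the other two paths form the cycle of a bead. Otherwise the two paths containing the feet do.

Any $k$ of these beads, together with the rest of the cycle of $Q$, give an $N_k$ minor. □

The graph $N_k$ is planar, so $B$ has bounded treewidth [RS86]. In a graph of treewidth less than $\tau$, a family of connected sets without $m$ disjoint members can be met by $\tau(m-1)$ vertices [RS86]. Applying this to the wild sets gives (D1). □

**Lemma 3.** *In a twin or cross block on $s,t$, the length of a shortest closed walk through $S\cup\{s,t\}$ is a family function of $S$. It can be evaluated in polynomial time.*

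*Proof.* In this proof $uv$ denotes the distance between $u$ and $v$.

Consider a cross block. Choose the names so that a shortest $s$–$t$ path contains $b$, and also $q$ if $q$ exists. We show that for $S\subseteq\{a,p\}$ some optimal closed walk passes through $b$ and $q$. This is clear if $s,t$ are consecutive in an optimal cyclic order. Otherwise the only optimal order is $s,p,t,a$. The path from $p$ to $t$ then avoids $a$, and so contains $b$. Likewise the path from $a$ to $s$ avoids $p$, and so contains $q$ if $q$ exists. Thus the function is that of the weighted $K_4$ on $s,t,a,p$, and [HP95] applies.

Consider a twin block, with names chosen so that $as+tb\le at+sb$.

Suppose first that also $ab+st\le at+sb$. We use the usual rectangle realization of a four-point metric. Take a cycle $a's't'b'$ and join each of $a,s,t,b$ to its primed copy. Give the sides $a's'$ and $t'b'$ length $(at+sb-ab-st)/2$, and the other two sides length $(at+sb-as-tb)/2$. Give the edge at $a$ length $(as+ab-sb)/2$, and define the other three cyclically. Replace the edges at $s$ and $t$ by this graph. The distances between original vertices are unchanged, and the new graph is outerplanar. So [HP95] applies.

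Now suppose that $ab+st>at+sb$. Add an edge from $a$ to $b$ of length $\lambda=at+sb-st$. The triangle inequality and our choice of names give $\lambda\ge|at-bt|$ and $\lambda\ge|as-bs|$. So the other five distances among the four vertices are unchanged, and the new graph falls under the first case.

It remains to show that the new edge shortens no closed walk through $S\cup\{s,t\}$. If a walk uses it, then its edges inside $\{a,b,s,t\}$ form a connected graph on all four vertices, with even degrees at $s$ and $t$. There are two possibilities.

- They form an $a$–$b$ walk. Its length is at least $as+st+tb$.
- They form a closed walk. Comparing the three cyclic orders, its length is at least $as+sb+bt+ta$.

In either case a walk of the same kind through the four vertices attains the bound in the original graph, and may be substituted. □

The next two lemmas concern a 2-connected block $B$ with its own warehouse $r$ and tour function $T_B$. We fix a set $X$ as in (D1). After adding at most two vertices, we may assume that $r\in X$ and $|X|\ge2$.

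A component $K$ of $B-X$ is *small* if $|K|\le3$, and *large* otherwise. For large $K$ the graph $K^*$ is outerplanar. Fix a drawing of it in a disc, with the vertices on the boundary circle. We use the uncrossing property behind [HP95, Lemma 3]:

(U) In such a drawing, a closed walk through given vertices can be rearranged, with the same multiset of edges, to visit them in circular order.

To see this, draw repeated edges side by side. The resulting Eulerian multigraph has no bridge. So its outer boundary is a closed trail, and this trail visits the vertices in order. The remaining edges form closed trails, which can be spliced in.

**Definition.** A *template* starts from the following data:

- a set $Y\subseteq X$ containing $r$;
- a set $A\subseteq V(B)\setminus X$ of *anchors*, some of which are called *stops*;
- a loopless multigraph $J$ on $Y\cup A$ with multiplicities at most two, whose edge lengths are distances in $B$.

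Let $K_Y$ be $K^*$ without the edges that end in $X\setminus Y$. A hub is *active* if it contains a vertex of $Y$. For large $K$, the stops and active hubs cut the circle into *arcs*. The two ends of an arc may coincide.

The arcs and the small components are the *parts*. The *ends* of a small component are its active hubs. The template declares each part *closed*, *inner* or *free*. Only an arc with both ends in $K$ may be inner.

The *graph* of an inner part is $B[K]$. The graph of a free part is a component of $K_Y$, which is required to contain all its ends. The *sites* of a nonclosed part are the vertices of $K$ in its graph; for an arc, we take only those strictly inside the arc. Regarding each nonclosed arc as an edge between its ends, we require:

(i) $J$ and the inner arcs connect all of $Y$;

(ii) $J$ and the nonclosed arcs connect each anchor to a vertex of $Y$ or to a hub.

The *size* of the template is $|A|$ plus the number of parts that are not free. There are polynomially many templates of bounded size. A template *allows* $S$ if each vertex of $S$ is in $Y\cup A$ or is a site.

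A *realization* consists of $J$ and, in the graph of each nonclosed part, a *main walk* and possibly some extra closed walks. The main walk of an arc joins its ends. That of a small component is a closed walk through its ends. The realization is *balanced* if every vertex of $Y\cup A$ has even total degree, when the edges of the walks are read as edges of $B$.

The *standard realization* for an allowed set $S$ has no extra walks. On an arc it visits the sites in $S$ in circular order, using fixed shortest paths of the graph of the arc. On a small component it uses a fixed shortest closed walk through the ends and the sites in $S$.

**Lemma 4.** *(a) If $S$ consists of vertices of $Y\cup A$ and sites on main walks of a balanced realization, then the length of the realization is at least $T_B(S)$.*

*(b) Every $S$ is allowed by a template of size $O(|X|)$ whose standard realization for $S$ is balanced and has length $T_B(S)$.*

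*Proof.* (a) Replace the edges of $J$ by shortest paths. This gives a multiset of edges of $B$ with all degrees even. Inner main walks are walks in $B$, so by (i) the set $Y$ lies in one component.

A main walk that avoids the hubs is a walk in $B$ between two anchors. Any other main walk breaks into walks in $B$, each with an end in $Y$. By (ii), the component of $r$ therefore contains all anchors and all sites on main walks. An Euler tour of this component is a tour through $S$.

(b) Let $x$ be an optimal tour, and let $Y$ be the set of its vertices in $X$. The *terminals* of a component $K$ are its active hubs and the vertices of $S\cap K$. The edges of $x$ that meet $K$ form a closed walk $x_K$ in $K_Y$ through all terminals.

If $K$ is large, use (U) to write $x_K$ as a sequence of walks between consecutive terminals. Call these walks *units*. If $K$ is small, $x_K$ is a single unit. We mark a bounded number of units and make the others standard.

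*Connectivity.* Cutting each $x_K$ at its visits to hubs gives *routes*, which are walks in $B$ with both ends in $Y$. Say that two vertices of $Y$ are linked if they are joined by an edge of $x$, or are the ends of one route, or are ends of two routes that share a vertex outside $X$. Since $x$ is connected, some $|Y|-1$ links connect $Y$.

Select the routes used by these links. For each link of the third kind, choose one shared vertex and call it a *contact*. On each selected route, mark the units containing its first and last edges. For each of its contacts, also mark a unit containing an edge of the route at that contact. This marks at most $6|X|$ units.

An unmarked unit that lies within a selected route is a walk in $B[K]$. Call it *inner*, and replace it by the fixed shortest path in $B[K]$ with the same ends. No degree changes parity, and the selected routes keep their ends and contacts.

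*Parity.* Every other unmarked unit has a standard version in $K_Y$, which is no longer than the unit. Replacing the unit by that version changes degree parities only on $Y$, by some vector in $\mathbb F_2^Y$. If more than $|X|$ of these units are nonstandard, the vectors of a nonempty subset sum to zero. Replace that subset, and repeat. Finally mark the remaining nonstandard units, of which there are at most $|X|$. The unmarked units that are not inner are called *free*.

*The template.* The stops are the ends in $K$ of the marked units of large components $K$. The anchors are the stops, the contacts, and the vertices of $S$ in marked small components. Each marked unit gives a closed part. Every other arc consists entirely of inner units or entirely of free units, since a run of inner units is bounded by marked units. Declare it accordingly. Unmarked small components are free.

Read the marked units in $B$ and cut them at all vertices of $Y\cup A$. Put an edge in $J$ for each resulting walk, and for each edge of $x$ inside $X$. Delete loops, and remove parallel edges in pairs until all multiplicities are at most two.

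The chosen links give (i). For (ii), follow $x_K$ from an anchor until it enters a hub within a marked unit, or reaches a hub at the end of an arc. The template has size $O(|X|)$ and allows $S$. Its standard realization is balanced and is no longer than $x$. Equality follows from (a). □

The proof is unaffected if boundedly many further units are marked at the start. We use this in Theorem 2.

Balance may depend on $S$ in a complicated way. The next lemma makes the contribution of an arc linear, by recording the faces that its walk encloses.

**Lemma 5.** *Suppose that lengths are positive and that distinct paths have distinct lengths. Let $H$ be the graph of a nonclosed arc with ends $s,t$ and set of sites $I$. In polynomial time one can construct a ring family $\mathcal L$, on a ground set containing $I$, and vectors $x_Z\in\mathbb Z^{E(H)}$ that are linear in the incidence vector of $Z$, with the following properties.*

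*(a) For $Z\in\mathcal L$, the vector $x_Z$ is the sum of an $s$–$t$ walk through $Z\cap I$ and some closed walks.*

*(b) For $S\subseteq I$, the standard walk for $S$ equals $x_Z$ for some $Z\in\mathcal L$ with $S\subseteq Z$.*

*Proof.* Draw a new edge $e_0$ from $s$ to $t$ outside the disc, so that the arc stays on the unbounded face. If $s=t$, use a small loop. Let $f_0$ be the bounded face at $e_0$. The ground set consists of the vertices, edges and bounded faces of $H+e_0$.

A *complex* is a subset $Z$ that contains $f_0$, the boundary edges of each of its faces, and the ends of each of its edges. For $e\in E(H)$ put
$$x_Z(e)=2[e\in Z]-(\text{the number of sides of }e\text{ that lie in faces of }Z).$$
Let $\mathcal L$ consist of the complexes that contain, with each vertex $v\ne s$, the first edge of the shortest path in $H$ from $v$ to $s$. This is a ring family, and each member has a connected graph.

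Let $Z$ be any complex with a connected graph. Then $x_Z+e_0$ is the sum of the boundary walks of those regions of its graph that are not faces in $Z$. The boundary of the unbounded region uses $e_0$ once and visits $Z\cap I$ in order. This proves (a). It also shows that, if $y$ is the standard walk for $S$, then
$$w(x_Z)\ge w(y)\quad\text{for every connected complex }Z\supseteq S.\tag{2}$$

Now let $Z$ consist of the graph of $y+e_0$ and everything in its bounded regions. This is a connected complex containing $S$. An edge has $x_Z(e)>0$ only if $y$ uses it. It has $x_Z(e)=2$ only if it is a bridge of the graph of $y+e_0$, and then $y$ uses it at least twice. So $x_Z\le y$, and (2) gives $x_Z=y$.

Suppose that $Z\notin\mathcal L$. Then some shortest path $P$ of $H$ has its two ends in $Z$ and is otherwise outside $Z$. It cuts a bounded region $D$ off the unbounded region of $Z$. The boundary of $D$ consists of $P$ and a walk $P'$ in $Z$ with the same ends. Neither side of $e_0$ lies in $D$, so $P'$ is a walk in $H$. Adding $P$ and everything in $D$ to $Z$ changes $w(x_Z)$ by $w(P)-w(P')<0$. This contradicts (2). □

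The following is a direct application of [NSZ19].

**Lemma 6.** *Fix $d$. A submodular function on a ring family can be minimized in polynomial time subject to $\pi(Z)=1$, where $\pi$ is a polynomial of degree at most $d$ over $\mathbb F_2$ in the incidence vector of $Z$.*

*Proof.* By [NSZ19, Theorem 2.2], enumeration of depth $d$ solves the problem unless the following system exists, either for $\pi$ or for $\pi$ with all variables complemented. The system is an intersection-closed family $\mathcal H$ with union $W$ such that $\pi(W)=1$, $\pi$ vanishes on $\mathcal H$, and each subset of $W$ with at most $d$ elements lies in a member of $\mathcal H$.

On subsets of $W$, the polynomial $\pi$ is a sum of terms $[D\subseteq Z]$ with $D\subseteq W$ and $|D|\le d$. For $Z\in\mathcal H\cup\{W\}$, we may replace each $D$ by the least member of $\mathcal H$ containing it. So $\pi(Z)=\sum_{C\in\mathcal H}\alpha_C[C\subseteq Z]$ for these $Z$. A minimal $C$ with $\alpha_C=1$ would have $\pi(C)=1$. Hence all $\alpha_C$ vanish and $\pi(W)=0$, a contradiction. Complementing the variables preserves the degree, so neither system exists. □

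**Lemma 7.** *The decomposition condition implies the polynomial condition.*

*Proof.* Add $2^{-i-1}$ to the length of the $i$th edge. Some optimal tour uses each edge at most twice, so each value of $T$ grows by less than one. A minimizer of the new problem therefore solves the original one, and Lemma 5 applies.

Root the block tree at $r$, or at the block containing $r$. Take as warehouse of each block its vertex nearest to $r$. Let $\hat S$ consist of $r$, the set $S$, and all vertices that separate a vertex of $S$ from $r$. Then $T(S)=\sum_BT_B(\hat S\cap V(B))$.

Let $C$ be the set of cut vertices in the spine. It is covered by $c$ paths leading away from the root, and $\hat S\cap C$ is an initial segment along each. So there are polynomially many possible sets $R=\hat S\cap C$. Fix one, and restrict $S$ by $\hat S\cap C\subseteq R$. This restriction just forbids certain vertices. We have
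$$T(S)\le\sum_BT_B\bigl((\hat S\cup R)\cap V(B)\bigr),\tag{3}$$
with equality when $R=\hat S\cap C$.

Substituting $(\hat S\cup R)\cap V(B)$ into a family function gives a family function of $S$. By [HP95], this covers the terms of blocks without a theta.

Consider a twin or cross block of (D2) that is not the top node of the spine. One of its two spine neighbors, say $s$, is its warehouse. If $t\in R$, its term is a family function by Lemma 3. If $s\notin R$, its term is zero. At most $c$ of these blocks have $s\in R$ and $t\notin R$. So all terms of (3) are family functions, apart from those of at most $2c+1$ *exceptional* blocks.

In each exceptional block, find $X$ by exhaustive search, and choose a template within the size bound of Lemma 4(b). There are polynomially many joint choices. For each choice, introduce the following variables:

- the set $S$;
- a member $Z$ of the family of Lemma 5 for each nonclosed arc;
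- a set $Z$ of sites for each free small component.

Require that each template allow $(\hat S\cup R)\cap V(B)$, and that each $Z$ contain those sites of its part that lie in $\hat S\cup R$. These conditions define a ring family.

Each member determines a realization of every template. We use $x_Z$ on an arc and the standard closed walk for $Z$ on a small component. The objective is the sum of $g(S)$, the nonexceptional terms of (3), and the lengths of the realizations. It is submodular: arcs contribute linear functions, and small components contribute tour functions of graphs without a theta.

The parity of the degree of a vertex in a realization is a polynomial of degree at most three. Indeed, it is linear in the variables of the arcs, and each small component has at most three variables. Only boundedly many vertices belong to the sets $Y\cup A$. Multiplying their evenness conditions expresses balance of all the realizations as one equation of bounded degree. So Lemma 6 minimizes the objective over the balanced members.

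By (3) and Lemmas 4(a) and 5(a), every balanced member has value at least $T(S)+g(S)$. By Lemmas 4(b) and 5(b), each $S$ attains equality for some choice of $R$ and of the templates. The best solution over all choices is therefore optimal. □

*Proof of Theorem 1.* The instances of Lemma 1 have encoding length polynomial in $n$, so that lemma applies to polynomial time algorithms as well. The algorithm of Lemma 7, run with a strongly polynomial routine for submodular minimization, makes $n^{O(1)}$ oracle calls. Thus each of the first two conditions implies the minor condition. This implies the decomposition condition by Lemma 2, which in turn implies both of the first two. □

One might expect the polynomial cases to arise because $T$ is the minimum of a few submodular functions, each of which could be added to $g$ and minimized. The next theorem identifies exactly when this happens. It fails for subdivisions of $K_{2,m}$, although Lemma 7 applies to them.

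**Theorem 2.** *Let $\mathcal G$ be as in Theorem 1. The following conditions are equivalent.*

**family:** *For all $G\in\mathcal G$, all $w\geq0$ and all $r$, the function $T$ is the pointwise minimum of $n^{O(1)}$ functions fitting the family model.*

**submodularity:** *For all $G\in\mathcal G$, all $w\geq0$ and all $r$, the function $T$ is the pointwise minimum of $2^{o(n)}$ submodular functions.*

**strong minor:** *For some $k$, the class $\mathcal G$ contains none of $N_k$, $\Theta_k$ and the $k$-clusters.*

*Proof.* The first condition implies the second.

Suppose that $T$ is a minimum of submodular functions. If one of them agrees with $T$ at both $S$ and $S'$, then
$$T(S\cup S')+T(S\cap S')\le T(S)+T(S').\tag{4}$$
By (1), any two of the $2^k$ transversals in Lemma 1 violate (4). So a $(k+2)$-cluster or $N_{k+2}$ requires $2^k$ functions.

Next take $\Theta_{k+2}$ with unit lengths, paths $au_iv_ib$ and warehouse $a$. Let $U=\{v_1,\dots,v_k\}$ and $S_0=V\setminus U$. A tour uses the three edges of a path with the same parity, and the number of odd paths is even. The least cost of an odd path is 3. That of an even path is 4 if $v_i$ is required, and 2 if it is not. Hence, for $R\subseteq U$,
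$$T(S_0\cup R)=T(S_0)+|R|+[\,|R|\text{ is odd}\,].$$
By (4), even sets $R$ at which one function agrees with $T$ have even pairwise intersections. As in the classical eventown argument, they span a self-orthogonal subspace of $\mathbb F_2^k$, so there are at most $2^{k/2}$ of them. Thus $2^{k/2-1}$ functions are required. The submodularity condition therefore implies the strong minor condition.

Assume the strong minor condition. Then the decomposition condition holds. It suffices to write $T_B$, for each exceptional block in (3), as the minimum of polynomially many family functions. Indeed, forbidden vertices can be charged a large amount. A constant term can be moved into the coefficient $F(V)$, which only changes the value at $\emptyset$ to $0=T(\emptyset)$.

Fix $B$, $X$ and $Y$. By 2-connectivity, each component $K$ with $|K|\ge2$ has two disjoint edges to $X$. Since $\Theta_k$ is excluded, there are fewer than $k|X|^2$ such components.

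Take a shortest path forest rooted at $Y$ in $B-(X\setminus Y)$, and label each vertex that it reaches by its root. Deleting $Y$ splits the forest into *branches*. We claim that the boundary circles of the large components have boundedly many changes of label between consecutive vertices.

Two adjacent branches with labels $a\ne b$ contract to an $a$–$b$ path of three edges. So a maximal family of disjoint pairs of this kind has fewer than $k|X|^2$ members. A branch in a large $K$ is adjacent to at most two other branches with any given label, since $K^*$ has no $K_{2,3}$ minor. Hence the large components contain boundedly many adjacent pairs with different labels. Consecutive vertices on a circle are adjacent, and by planarity at most two such edges join two given branches. This proves the claim.

In the proof of Lemma 4(b), also mark at the start:

- every small component with at least two vertices;
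- every unit of a large component whose stretch of the circle, ends included, contains a hub or a change of label.

The size of the template remains bounded. Each free arc now lies in $K$, and all its vertices have one label $a$.

Let $u,v$ be vertices of such an arc. A path from $u$ to $v$ in $K_Y$ through a hub is at least as long as the two forest paths from $u$ and $v$ to $a$ together. So the fixed shortest paths between vertices of the arc can be chosen in $B[K\cup\{a\}]$. A free small component is a single vertex, and its standard walk can be taken to traverse a shortest edge to $Y$ twice, or to be empty.

Every standard walk is now a walk in $B$, either closed or between ends that do not depend on $S$. So a template obtained in this way is balanced for *every* set that it allows. By Lemma 4, $T_B(S)$ is the least standard length over those of these templates that allow $S$.

Each standard length is a family function. The graph $J$ contributes a constant, and the single vertices contribute a nonnegative linear function. By (U), an arc with ends $s,t$, sites $I$ and graph $H$ contributes the length of a shortest closed walk in $H$ through $(S\cap I)\cup\{s,t\}$, less the distance from $s$ to $t$ in $H$. Since $H$ is outerplanar, this is a family function by [HP95]. □
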